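# Pure Equilibria of Plurality Voting: Optimal Tie-breaking with Tagged Ballots for Truth-biased Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the standard tie-breaking rules, a Plurality election with truth-biased voters may have no pure Nash equilibrium (PNE), deciding whether it has one is NP-complete, and a PNE may elect a candidate with little sincere support. We show that tie-breaking can remove all three defects if each ballot carries a costless *tag*, which is read only when there is an exact tie.

For $m\ge3$ candidates and $n\ge25\log_2(nm)$ voters, we construct a deterministic, polynomial-time, non-anonymous tie-breaking rule with $\max\{3,m-1\}$ tag values. Under this rule every PNE elects a sincere Plurality winner, and a PNE exists unless two candidates are each ranked first by exactly half of the voters. This exception cannot be dropped. For $m\ge4$ and large $n$ the number of tags is optimal: with $m-2$ tags, every rule has additive price of anarchy linear in $n$ for fixed $m$. No rule gives the same guarantees for lazy voters.

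We also show that, with tags and sufficiently many truth-biased voters, every voting rule without veto power can be implemented in PNE by altering it only where a single vote is decisive. All results concern pure equilibria under complete information.

## 1 Introduction

In a Plurality election each voter names one candidate, and a candidate with the most votes wins. If the voters are strategic, Nash equilibrium says little about the result, since any candidate wins in the equilibrium where everybody votes for him. A common remedy is to give voters a weak secondary preference. A *lazy* voter abstains unless her vote matters, and a *truth-biased* voter is sincere unless lying improves the outcome. The hope is that equilibria will still exist and that those which remain will reflect the electorate.

Elkind, Markakis, Obraztsova and Skowron [5] tested this hope for three tie-breaking rules: lexicographic, random candidate and random voter. For truth-biased voters, deciding whether a pure Nash equilibrium (PNE) exists is NP-complete under each of them. Under lexicographic tie-breaking, a candidate whom nobody ranks first can win in a PNE against a candidate ranked first by $2n/3$ of the $n$ voters. They propose the study of more general tie-breaking rules as future work.

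We ask whether these defects belong to Plurality itself or to the way ties are broken. A truth-biased voter lies only when she is pivotal, so every insincere equilibrium lies within one vote of a tie. The tie-breaking rule may therefore control much more than the outcome of tied elections.

The random voter rule already asks voters for information beyond their votes. We allow each ballot to carry one of $q$ *tags*. Voters have no intrinsic preference over tags, and the winner must always be a candidate with the most votes. For $m\ge3$ candidates we prove the following.

- If $n\ge25\log_2(nm)$, there is a polynomial-time rule with $\max\{3,m-1\}$ tags under which every PNE of truth-biased voters elects a sincere winner. A PNE exists unless the first choices are split exactly in half between two candidates. In particular, one always exists when $n$ is odd (Theorem 2, our main result).
- If $n>4m$ and existence is required only when the sincere winner is unique, a simple anonymous rule with the same number of tags suffices (Theorem 1).
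- The exception for equal splits cannot be dropped (Proposition 2). With at most $m-2$ tags, every rule, even a randomized one, has price of anarchy linear in $n$ for fixed $m$ (Theorem 3).
- For lazy voters and $n\ge11$, no finite number of tags gives these guarantees (Proposition 1).
- For truth-biased voters and $n\ge25\log_2(n\cdot m!)$, every voting rule without veto power can be implemented in PNE with $m+1$ tags, changing its outcome only where a single vote is decisive (Theorem 4).

The difficulty is that existence and quality make opposite demands. To eliminate bad equilibria, a voter who creates a tie by giving up a lie should control how it is broken, so that honesty is safe. To preserve good equilibria, a voter who creates a tie by lying should have no control. The two can produce the same votes. We use tags to tell them apart.

**Related Work.** Plurality with truth-biased voters was studied by Meir et al. [10], Thompson et al. [14] and Obraztsova et al. [11], and with lazy voters by Desmedt and Elkind [3]. These papers, like [5], analyze given tie-breaking rules. The additive price of anarchy comes from Brânzei et al. [1]. Chen et al. [2] design mechanisms with guaranteed equilibria for a metric objective, without secondary preferences.

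The closest positive results are in implementation theory. Maskin [9] showed that Nash implementation requires a monotonicity condition, which Plurality violates. Dutta and Sen [4] showed that, with at least three agents, one partially honest agent suffices to implement every rule without veto power. Lombardi and Yoshihara [8] give a full characterization for unanimous rules. In these results agents report the entire preference profile, and honesty refers to that report. Weaker standards of honesty are studied in [7].

We assume, as in [5], that *every* voter is truth-biased, but only about her own vote. Our main theorem also leaves the designer no freedom except in exact ties. We borrow two devices: the modulo game of implementation theory (see Saijo [13]) and Reed–Solomon checksums [12]. Protecting an agreed message profile against a single deviator is the idea behind Maskin's mechanism.

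## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of voters and $C=\{c_1,\dots,c_m\}$ the set of candidates, with $m\ge3$. Voter $i$ has an injective utility function $u_i:C\to\mathbb N$, and her top choice is $a_i$.

For a vector of votes $\mathbf x$, let $\mathrm{sc}(c,\mathbf x)$ be the number of votes for $c$. Let $M(\mathbf x)$ be the highest score and $W(\mathbf x)$ the *winning set* of candidates who attain it. The *sincere winners* are the members of $W(\mathbf a)$, where $\mathbf a=(a_1,\dots,a_n)$. A utility profile is a *dead heat* if two candidates each have score $n/2$ in $\mathbf a$.

A *ballot* is a pair $b_i=(x_i,\tau_i)$ consisting of a vote $x_i\in C$ and a tag $\tau_i\in\{0,\dots,q-1\}$. We write $\mathbf b=(\mathbf x,\boldsymbol\tau)$ for the ballot vector, and $(\mathbf b_{-i},b')$ for the result of replacing $b_i$ by $b'$. The *distance* between two ballot vectors is the number of voters whose ballots differ.

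A *tie-breaking rule with $q$ tags* maps each $\mathbf b$ to a lottery over $W(\mathbf x)$. It is *anonymous* if permuting the ballots does not change this lottery. The case $q=1$ covers every rule that depends only on who voted for whom.

Fix $0<\varepsilon<\min\{1/m,1/n\}$. As in [5], a voter's payoff is her expected utility for the winner plus a possible bonus.

- A *truth-biased* voter never abstains. She receives $\varepsilon$ if $x_i=a_i$, whatever her tag. If $x_i\ne a_i$, she is *insincere*.
- A *lazy* voter may abstain, submitting neither a vote nor a tag, and receives $\varepsilon$ if she does.

A ballot vector is a PNE if no voter can increase her payoff by changing her ballot. The *price of anarchy* (PoA) of a rule is the largest value of $M(\mathbf a)-\mathrm{sc}(w,\mathbf a)$, taken over all utility profiles and all candidates $w$ who win with positive probability in some PNE. Thus $\mathrm{PoA}=0$ means that only sincere winners are elected in equilibrium.

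The longer proofs appear in the appendices.

## 3 Lazy Voters

A lazy voter's bonus does not depend on her preferences, so Maskin's monotonicity argument [9] still applies.

**Proposition 1.** *Let $n\ge11$ and let the voters be lazy. For every tie-breaking rule there is a utility profile with a unique sincere winner at which either no PNE exists or some PNE elects another candidate with positive probability.*

*Proof.* Let $p$ be the smallest positive probability that the rule ever assigns. Let $h=\lceil n/m\rceil+1$ voters rank $t$ first. The other voters rank $t$ last, more than $\varepsilon/p$ below every other candidate, and their top choices are spread evenly over $C\setminus\{t\}$. Then $t$ is the unique sincere winner.

Suppose that a PNE elects $t$ with certainty. No voter in the second group can change the outcome, since she would gain by doing so. Hence the same ballot vector remains a PNE if this whole group ranks some $w\ne t$ first. Since $n-h>h$, the unique sincere winner is now $w$. ∎

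## 4 Truth-biased Voters

All voters are truth-biased from now on. Given a vote vector $\mathbf x$, write $W_i=W(\mathbf x_{-i},a_i)$ for the winning set after voter $i$ returns to her sincere vote.

**Lemma 1.** *Let $(\mathbf x,\boldsymbol\tau)$ be a PNE with winner $w$ under a deterministic rule, and let $i$ be insincere. Then:*

*(a) no ballot of the form $(a_i,\tau')$ lets $i$ elect $w$ or $a_i$;*

*(b) $W_i\not\subseteq\{w,a_i\}$ and $a_i\notin W(\mathbf x)$;*

*(c) if $x_i\ne w$ or $W(\mathbf x)=\{w\}$, then $w\in W_i$.*

*Proof.* A ballot as in (a) would gain at least $\varepsilon$. This also gives the first claim of (b). The second follows because $a_i\in W(\mathbf x)$ would imply $W_i=\{a_i\}$.

Under either hypothesis of (c), after the switch $w$ has at least as many votes as every candidate other than $a_i$. So $w\in W_i$ or $W_i=\{a_i\}$, and (b) excludes the latter. ∎

We list a winning set $W$ of size $k$ as $w_0,\dots,w_{k-1}$, in order of candidate index. The *modulo rule* selects $w_r$, where $r=\sum_i\tau_i\bmod k$.

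**Lemma 2.** *Let $q\ge m-1$. Under the modulo rule, a voter who varies only her tag can select every member of $W$ if $W\ne C$, and all but at most one if $W=C$. In particular, if $w\in W$ and $c\ne w$, she can select $w$ or $c$.*

*Proof.* Her tags produce $\min\{q,k\}$ distinct residues. ∎

**Anonymous Tie-breaking.** Our first rule, $R^A$, uses $q=\max\{3,m-1\}$ tags. It applies the modulo rule to ties among three or more candidates.

For a two-way tie $\{w_0,w_1\}$, let $n_0$ and $n_1$ count the ballots with tag 1 cast for $w_0$ and $w_1$, respectively. Let $o$ count the ballots with tag 2 cast for other candidates. The rule selects $w_r$, where

$$r=\big(f(n_0)+f(n_1)+o\big)\bmod 2,$$

and $f(2)=1$, $f(3)=0$, and $f(j)=j\bmod2$ otherwise. The values of $f$ are thus $0,1,1,0,0,1,0,1,\dots$.

**Theorem 1.** *Let $n>4m$. Under $R^A$, all voters are sincere in every PNE, and a PNE exists whenever the sincere winner is unique.*

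*Proof.* Every vote vector has highest score at least 5. Consider a PNE with winner $w$ and winning set $W$.

Suppose that $i$ is insincere and that $x_i\ne w$ or $W=\{w\}$. By Lemma 1, $w\in W_i$ and $w\ne a_i$. If $|W_i|\ge3$, Lemma 2 contradicts Lemma 1(a). Otherwise, Lemma 1(b) shows that $W_i$ is a two-way tie not involving $a_i$. The ballots $(a_i,0)$ and $(a_i,2)$ then give different winners, one of whom is $w$. This again contradicts Lemma 1(a).

Hence everyone is sincere if $W=\{w\}$. The same holds if $W=C$, by Lemma 1(b).

Suppose that $2\le|W|<m$, and take $t\in W\setminus\{w\}$. We have shown that everyone who votes for $t$ is sincere. If $|W|\ge3$, any of them can elect $t$ by Lemma 2. If $|W|=2$, let $M\ge5$ be the score of $t$. Every $j\in\{0,\dots,M\}$ has a neighbor $j'=j\pm1$ in this range with $f(j')\ne f(j)$. So some supporter of $t$ can elect $t$ by changing her tag to or from 1. Both cases contradict equilibrium.

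For existence, let $W(\mathbf a)=\{w\}$ and let everyone vote sincerely. For each candidate $c$ with score $M(\mathbf a)-1\ge4$, give tag 1 to exactly one supporter if $c$ precedes $w$, and to exactly three otherwise. All other tags are 0.

The supporters of $w$ have their best possible payoff. Any other voter can change the winning set only by voting for such a $c$, which creates the tie $\{w,c\}$ with $o=0$. Since $f(1)=f(2)=1$ and $f(3)=f(4)=0$, candidate $w$ wins whatever tag she uses. ∎

To choose the tags in this equilibrium, the supporters of a candidate need only know who is leading and whether their candidate trails by one vote.

**Tie-breaking with Certificates.** When the sincere winners are tied, we use an equilibrium in which one voter settles the tie by voting insincerely. She must be deterred from reverting, while all other voters remain free to revert. To identify her, we store a checksum of the votes in the tags.

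**Lemma 3.** *Let $X$ and $\Lambda$ be finite sets with $|X|\ge3$, $|\Lambda|\le n|X|+1$ and $n\ge25\log_2(n|X|)$. There is a map $\mathbf z:X^n\times\Lambda\to\{0,1\}^n$, computable in time polynomial in $n$ and $|X|$, such that the vectors $(\mathbf y,\mathbf z(\mathbf y,\lambda))$ for distinct pairs $(\mathbf y,\lambda)$ are at distance at least 5.*

*Proof.* Let $\mu=\max\{n,|X|\}$. Choose a prime $p$ with $\mu<p\le2\mu$, and identify $X$ with a subset of $\mathbb F_p$. Define

$$h(\mathbf y)=\sum_{i=1}^n y_i\,(1,i,i^2,i^3)\in\mathbb F_p^4 .$$

Any four of the vectors $(1,i,i^2,i^3)$ are linearly independent. So distinct vote vectors with the same value of $h$ differ in at least five positions.

Since $\mu\le n|X|/3$, there are at most $(2\mu)^4(n|X|+1)\le(n|X|)^5/2$ possible pairs $(h(\mathbf y),\lambda)$. Encode each pair with $\lfloor5\log_2(n|X|)\rfloor$ bits. Let $\mathbf z(\mathbf y,\lambda)$ consist of five copies of this encoding, padded with zeros. Different pairs $(h(\mathbf y),\lambda)$ then give tags that differ in at least five positions. ∎

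Apply the lemma with $X=C$ and the set of *labels* $\Lambda=\{*\}\cup(N\times C)$. A *certificate* is a ballot vector $(\mathbf y,\mathbf z(\mathbf y,\lambda))$ with $|W(\mathbf y)|=1$. The member of $W(\mathbf y)$ is its *leader*. A ballot vector is *guarded* if it is within distance 1 of a certificate, which is then unique.

The rule $R^*$ uses $q=\max\{3,m-1\}$ tags and resolves a tie $W$ at $\mathbf b$ as follows.

1. Suppose that $\mathbf b$ is guarded. If its certificate has label $(\ell,r)$, differs from $\mathbf b$ in position $\ell$, and $r\in W$, select $r$. Otherwise select the leader of the certificate.
2. If $\mathbf b$ is unguarded and $|W|\ge3$, apply the modulo rule.
3. If $\mathbf b$ is unguarded and $|W|=2$, select $w_0$ if the number of tags equal to 2 is even, and $w_1$ otherwise.

Clause 1 is well defined: after one vote changes, either the former leader is still in the winning set or another candidate wins outright. The rule runs in polynomial time, since we can try every label and every vector within distance 1 of $\mathbf b$.

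**Theorem 2.** *Let $n\ge25\log_2(nm)$. For every utility profile, the game with truth-biased voters and tie-breaking rule $R^*$ has the following properties.*

1. *Every PNE elects a sincere winner and has at most one insincere voter.*
2. *A PNE exists if and only if the profile is not a dead heat. When one exists, it can be computed in polynomial time.*

**Lower Bounds.** The exception in Theorem 2 cannot be dropped, even with randomization and more tags.

**Proposition 2.** *Let $n\ge4$ be even. Under any tie-breaking rule with $\mathrm{PoA}=0$, some dead heat has no PNE.*

The number of tags is also necessary, whether or not we insist that equilibria exist.

**Theorem 3.** *Let $1\le q<k<m$ be integers, and let $n\ge(k+1)(k+2)$. Every tie-breaking rule with $q$ tags, deterministic or randomized, has*

$$\mathrm{PoA}\ \ge\ \frac{2(k-q)}{k(k+1)}\,n-k-3 .$$

For ordinary ballots, taking $q=1$ and $k=2$ gives $\mathrm{PoA}\ge n/3-5$. Taking $k=m-1$ gives a sharp threshold.

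**Corollary 1.** *Fix $m\ge4$ and let $n$ be sufficiently large. With $m-1$ tags one can achieve $\mathrm{PoA}=0$, together with a PNE at every profile that is not a dead heat. With fewer tags, every rule has $\mathrm{PoA}\ge\frac{2n}{m(m-1)}-m-2$.*

The random voter rule consults a voter's true preferences, so Theorem 3 does not cover it. However, even full knowledge of the preferences cannot replace tags.

**Proposition 3.** *Let $n\ge7$ be odd. Consider a possibly randomized tie-breaking rule without tags that may depend on both the votes and the true utility profile. There is a profile with a unique sincere winner at which either no PNE exists or some PNE elects another candidate with positive probability.*

## 5 Comparison

**Tie-breaking rules.** The three rules studied in [5] give the same complexity classification for truth-biased voters. Theorem 2 shows that this is not forced by the way Plurality counts votes. The rule $R^*$ agrees with all three whenever there is no exact tie, yet it has price of anarchy zero, and existence of a PNE is decided by counting first choices.

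**Lazy vs. truth-biased voters.** Under lexicographic tie-breaking, the two models have incomparable sets of equilibrium winners [5]. When the tie-breaking rule can be chosen, truth bias suffices to recover a unique sincere winner, while laziness does not (Theorem 1 and Proposition 1).

**Scope.** As in [5], we consider pure equilibria under complete information. Constructing a certificate requires knowledge of the other votes, and voters must coordinate on tags among which they are indifferent. Modulo games may also have unwanted mixed equilibria (see Jackson [6]), and we make no claim about those.

## 6 Extension: Other Voting Rules

Now let votes be rankings of $C$, and let a voter receive the bonus $\varepsilon$ when she submits her true ranking. A *voting rule* $F$ maps each vector of rankings to a candidate. It has *no veto power* if it elects any candidate ranked first by at least $n-1$ voters. For $n>m$, examples include Plurality, Borda, instant runoff and all Condorcet-consistent rules.

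Under a general rule, one voter may change the winner without creating a tie. We therefore call a vector of rankings *close* if changing one of its rankings can change the value of $F$.

**Theorem 4.** *Let $F$ have no veto power, and let $n\ge25\log_2(n\cdot m!)$. There is a deterministic outcome function $g$, on ballots consisting of a ranking and one of $m+1$ tags, such that:*

1. *$g(\mathbf x,\boldsymbol\tau)=F(\mathbf x)$ whenever $\mathbf x$ is not close;*
2. *at every utility profile, truth-biased voters have a PNE in which all rankings are sincere;*
3. *every PNE elects the winner of $F$ on the true rankings.*

Unlike $R^*$, the function $g$ may select any candidate in a close election that is out of equilibrium. This freedom is why dead heats need no exception.

## 7 Conclusions and Future Work

For truth-biased voters, a tie-breaking rule with tags can make Plurality elect only sincere winners in pure equilibrium, while guaranteeing an equilibrium except in dead heats. Table 1 summarizes the results.

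| Rule | Tags | Existence of PNE | PoA |
|---|---|---|---|
| Lexicographic [5] | 1 | NP-complete to decide | $2n/3$ |
| Any rule (Thm. 3) | $\le m-2$ | not assumed | $\ge\frac{2n}{m(m-1)}-m-2$ |
| $R^A$, anonymous (Thm. 1) | $\max\{3,m-1\}$ | if the sincere winner is unique | $0$ |
| $R^*$ (Thm. 2) | $\max\{3,m-1\}$ | unless there is a dead heat | $0$ |

*Table 1: Plurality with truth-biased voters, under the conditions on $n$ in the cited results.*

For three candidates, we leave open whether two tags suffice. It would also be interesting to determine the exact price of anarchy below the threshold, and to accommodate principled voters who ignore tags.

## A Proofs Omitted from Section 4

### Proof of Theorem 2

**Quality of equilibria.** Let $\mathbf b=(\mathbf x,\boldsymbol\tau)$ be a PNE with winner $w$, and write $W=W(\mathbf x)$ and $M=M(\mathbf x)$. We prove the following claim.

> $(\dagger)$ Either $W=C$ and everyone is sincere, or $W=\{w\}$ and at most one voter is insincere.

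The claim implies part 1. If everyone is sincere, then $w\in W(\mathbf a)$. If $W=\{w\}$ and $i$ is the only insincere voter, then $w\in W_i=W(\mathbf a)$ by Lemma 1(c).

Suppose first that $\mathbf b$ is a certificate, so that $W=\{w\}$. If an insincere voter $i$ is not named in the label, then $w\in W_i$ by Lemma 1(c), and $w$ still wins when she reverts. This contradicts Lemma 1(a), so $(\dagger)$ holds.

Now suppose that $\mathbf b$ is not a certificate. By Lemma 3, at most one certificate $\mathbf e$ is within distance 2 of $\mathbf b$. Any guarded vector within distance 1 of $\mathbf b$ must be guarded by $\mathbf e$. If $\mathbf e$ exists, let $D$ be the nonempty set of positions where it differs from $\mathbf b$. Otherwise let $D=\emptyset$. We use three observations.

- **(G1)** If $i\notin D$, every ballot of $i$ other than $b_i$ gives an unguarded vector. Indeed, if $\mathbf e$ exists, the new distance from it is $|D|+1\ge2$.
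- **(G2)** If $D\ne\{i\}$, the only ballot of $i$ that can give a guarded vector is $e_i$, whose tag is 0 or 1. Thus, if her vote results in a two-way tie, she can select either candidate by clause 3: tag 2 and at least one of the tags 0 and 1 give unguarded vectors.
- **(G3)** If $i$ is insincere, and $x_i\ne w$ or $W=\{w\}$, then some ballot $(a_i,\tau')$ gives a guarded vector. Otherwise, since $w\in W_i$, Lemma 2 or clause 3 would let her elect $w$ or $a_i$ with a sincere vote, contrary to Lemma 1(a).

Note that $M\ge2$ or $|W|=n$, and that the hypothesis on $n$ implies $n\ge5$.

*Case 1: $W=C$.* Everyone is sincere by Lemma 1(b).

*Case 2: $W=\{w,t\}$ with $t\ne w$.* Since $M\ge2$, some voter $i$ with $x_i=t$ satisfies $D\ne\{i\}$. If she were insincere, we would have $W_i\subseteq\{w,a_i\}$, contrary to Lemma 1(b). So $a_i=t$. By (G2) she can elect $t$ by changing her tag, a contradiction.

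*Case 3: $3\le|W|<m$.* Let $d$ be the candidate whom the modulo rule would select at $\mathbf b$. Some voter $i\notin D$ votes for a candidate $t\in W\setminus\{w,d\}$, for the following reason.

- If $\mathbf b$ is guarded, then $|D|=1$, while at least $(|W|-2)M\ge2$ voters vote for such candidates.
- If $\mathbf b$ is unguarded, then $d=w$ and $|D|\le2$, while $(|W|-1)M\ge4$ voters do so.

By (G1) and (G3), this voter is sincere. By Lemma 2, she has a tag for which the modulo rule selects $t$. This tag differs from her current one because $t\ne d$, so by (G1) the resulting vector is unguarded. She can therefore elect her top choice, a contradiction.

*Case 4: $W=\{w\}$.* Every insincere voter $i$ votes for $w$, since otherwise $W_i\subseteq\{w,a_i\}$. Suppose that two voters $i$ and $j$ are insincere. By (G1) and (G3), $D=\{i,j\}$. By (G2) and (G3), the votes in $e_i$ and $e_j$ are $a_i$ and $a_j$. Let $t$ be the leader of $\mathbf e$. Its label names at most one voter, so we may assume that it does not name $j$.

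The vector $(\mathbf b_{-i},e_i)$ differs from $\mathbf e$ only in position $j$. Its winning set $W_i$ has at least two members, by Lemma 1(b) and (c). Clause 1 therefore selects $t$. By Lemma 1(a), $t\notin\{w,a_i\}$.

Now let $j$ revert instead. The resulting votes are those of $\mathbf e$, with the vote of $i$ moved from $a_i$ to $w$. The leader $t$ loses no votes and only $w$ gains one, so $W_j\subseteq\{t,w\}$. Lemma 1(b) and (c) give $W_j=\{t,w\}$. By (G2), voter $j$ can elect $w$ with a sincere vote, contradicting Lemma 1(a). This proves $(\dagger)$.

**Existence of equilibria.** Suppose that $W(\mathbf a)=\{w\}$, and take the certificate with votes $\mathbf a$ and label $*$. The supporters of $w$ have their best possible payoff. A deviation by any other voter leaves $w$ in the winning set, so $w$ wins outright or by clause 1. As everyone already receives the bonus, this is a PNE.

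Suppose next that $|W(\mathbf a)|\ge2$ and that the profile is not a dead heat. There is a voter $\ell$ with $|W(\mathbf a)\setminus\{a_\ell\}|\ge2$. Indeed, any voter will do if $|W(\mathbf a)|\ge3$, and otherwise some voter has her top choice outside $W(\mathbf a)$.

Let $w$ be her favorite member of $W(\mathbf a)\setminus\{a_\ell\}$, and let $r$ be another member. Take the certificate with votes $(\mathbf a_{-\ell},w)$ and label $(\ell,r)$. Its leader is $w$. Voters other than $\ell$ cannot gain, by the same argument as above. Voter $\ell$ has three kinds of deviation.

- If she changes only her tag, her payoff is unchanged.
- If she votes for a member of $W(\mathbf a)\setminus\{a_\ell,w\}$, that candidate wins outright, and she prefers $w$ to him.
- If she casts any other vote, including $a_\ell$, the highest score is $M(\mathbf a)$ and both $w$ and $r$ attain it. Clause 1 selects $r$. She loses at least 1 in utility and gains at most $\varepsilon$.

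So this certificate is a PNE. Both constructions take polynomial time.

Finally, consider a dead heat. Since $|W(\mathbf a)|=2<m$, claim $(\dagger)$ shows that any PNE has $W=\{w\}$ and exactly one insincere voter $i$. Then $W_i=W(\mathbf a)$ consists of the two distinct candidates $w$ and $a_i$, contrary to Lemma 1(b). Hence no PNE exists. ∎

### Proof of Proposition 2

Let half of the voters rank $w$ first and $t$ last, and let the other half rank $t$ first and $w$ last. Suppose that $\mathbf b$ is a PNE. Since $\mathrm{PoA}=0$, its outcome is a lottery over $\{w,t\}$. By symmetry, assume that $w$ has probability $p>0$.

All votes in $\mathbf b$ are sincere. If $p<1$, both $w$ and $t$ are in the winning set, so an insincere voter could make her top choice the outright winner. If $p=1$, the supporters of $t$ get their worst candidate and must therefore be sincere. Then $w$ needs all of the remaining $n/2$ votes.

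Now change the preferences of the first half so that they rank a third candidate first and have $u_i(w)-u_i(t)>\varepsilon/p$. None of them can raise the probability of $w$ by changing only her tag, since this would have been profitable before. If one of them changes her vote, $t$ wins outright and she loses more than $\varepsilon$.

The other voters' incentives are unchanged, so $\mathbf b$ is still a PNE. But $w$ now has sincere score 0, contradicting $\mathrm{PoA}=0$. ∎

### Proof of Theorem 3

Set $s=\lceil(n+1)/(k+1)\rceil$ and $r=n-1-ks$. Then

$$0\le s-k-2\le r\le s-2.$$

Call a ballot vector *narrow* if one of $c_1,\dots,c_k$, its leader, has $s+1$ votes, the other $k-1$ have $s$ votes each, and $c_m$ has $r$ votes. A voter who votes for the leader $w$ is *trapped* if none of the $q$ ballots $(c_m,\tau')$ lets her elect $w$ with probability 1.

Consider all pairs $(\mathbf b,i)$ in which $\mathbf b$ is narrow and $i$ votes for its leader. Group together the pairs that have the same $i$, the same $\mathbf b_{-i}$ and the same $\tau_i$. Without the vote of $i$, each of $c_1,\dots,c_k$ has $s$ votes. So each group has exactly $k$ pairs, one for each leader.

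The $q$ vectors that $i$ can produce by voting for $c_m$ are the same throughout a group, and each elects at most one candidate with certainty. Thus $i$ is trapped in at least $k-q$ pairs of each group. By averaging, some narrow vector $\mathbf b$, with leader $w$, has

$$L\ \ge\ \frac{k-q}{k}(s+1)\ \ge\ \frac{k-q}{k(k+1)}\,n$$

trapped voters.

We choose preferences that make $\mathbf b$ a PNE.

- Untrapped voters for $w$ rank $w$ first. They have their best possible payoff.
- A voter for $c\ne w$ ranks $c$ first and $w$ second. She is sincere and cannot bring $c$ into the winning set, so she cannot gain.
- Trapped voters rank $c_m$ first and $w$ second. None can bring $c_m$ into the winning set, since $r+1<s$. Each of her sincere ballots gives positive probability to a candidate worse than $w$. We make the utility gap below $w$ large enough that each of these finitely many deviations costs more than $\varepsilon$.

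The sincere scores of $c_m$ and $w$ are $r+L$ and $s+1-L$. Their difference is $2L+r-s-1\ge2L-k-3$, which gives the bound. ∎

### Proof of Proposition 3

Write $n=2s+1$ with $s\ge3$. Let $s$ voters rank $t$ first, and let $s-1$ voters rank $w$ first and $t$ last. The remaining voters, $i$ and $j$, rank a third candidate $c$ first, $w$ second and $t$ last. The unique sincere winner is $t$.

Suppose that a PNE elects $t$ with certainty. The voters who rank $t$ last must be sincere. Hence $t$ needs at least $s-1$ votes, and at most one of his supporters is insincere. Such a supporter would gain by reverting, so the PNE is $\mathbf a$.

If $i$ or $j$ alone switches to $w$, the result is the tie $\{t,w\}$. This switch is not profitable, so the tie gives $w$ probability at most $\varepsilon$.

Now let both $i$ and $j$ vote for $w$, with everyone else sincere. Then $w$ wins outright. Neither $i$ nor $j$ can elect $c$, and if either reverts she loses at least $1-\varepsilon>\varepsilon$ in expected utility. The supporters of $t$ cannot change the winner, and those of $w$ have their best payoff. So this vector is a PNE that elects $w$. ∎

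## B Proof Omitted from Section 6

### Proof of Theorem 4

Apply Lemma 3 with $X$ the set of rankings and a single label. Call every vector $(\mathbf y,\mathbf z(\mathbf y))$ a certificate, and define guarded vectors as before. With tags in $\{0,\dots,m\}$, define $g(\mathbf x,\boldsymbol\tau)$ as follows.

1. If the vector is guarded by a certificate with rankings $\mathbf y$, select $F(\mathbf y)$.
2. If it is unguarded and $\mathbf x$ is not close, select $F(\mathbf x)$.
3. Otherwise select $c_{r+1}$, where $r=\sum_i\max\{\tau_i-1,0\}\bmod m$.

If clause 1 applies and $\mathbf x$ is not close, then $F(\mathbf y)=F(\mathbf x)$. This proves part 1.

At a certificate no voter can change the outcome. So a certificate is a PNE exactly when all its rankings are sincere. This proves part 2, and also part 3 for certificates.

Let $\mathbf b=(\mathbf x,\boldsymbol\tau)$ be any other PNE, with winner $w$. Define $\mathbf e$ and $D$ as in the proof of Theorem 2, and call voter $i$ *free* if $D\ne\{i\}$. At least $n-1$ voters are free. A voter who is not free cannot change the outcome, so she is sincere.

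As in (G2), a free voter has at most one ballot that gives a guarded vector, and its tag is 0 or 1. These two tags have the same effect in clause 3. Hence, whenever her ranking makes the election close, she can select any candidate by her choice of tag.

If $\mathbf x$ is close, every free voter can elect her top choice without changing her ranking. So at least $n-1$ voters truly rank $w$ first. Since $F$ has no veto power, it elects $w$ on the true rankings.

If $\mathbf x$ is not close, then $w=F(\mathbf x)$. Suppose that a free voter is insincere, and let $\mathbf x'$ be the vector of rankings after she reverts. If $\mathbf x'$ is not close, the outcome is $F(\mathbf x')=F(\mathbf x)=w$. If $\mathbf x'$ is close, she can select $w$ with her tag. Either way she gains $\varepsilon$, a contradiction. So all rankings are sincere, and $w$ is the winner of $F$ on the true rankings. ∎
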